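\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Non-Crossing Conformal Prediction Bands:\\ The Price in Miscoverage Is Exactly $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how short prediction bands can be when their boundary curves, taken over several coverage levels, may not cross. Tang, Shen, Lin and Huang (2022) combine non-crossing constraints with conformal prediction and compare their band with the equal-tailed oracle. We show that this benchmark cannot be strengthened to the shortest valid band at two levels at once. Under their regularity conditions, for every $\theta>3/4$, any valid non-crossing pair of bands with miscoverage rates $\alpha$ and $\alpha/2$ can be forced to exceed one of the shortest lengths at rates $\theta\alpha$ and $\theta\alpha/2$ by an arbitrary factor. The constant $3/4$ is sharp. We give a conformal procedure that turns any $K$ fitted bands into a non-crossing family, valid at all levels in finite samples. With high probability, and up to an additive $1/n$, its mean length at every rate $\alpha$ is at most that of every input with miscoverage $3\alpha/4-O(\sqrt{\log(Kn)/n})$. No smoothness or density assumption is needed, and the factor $3/4$ disappears if the inputs overlap. For conditionally valid intervals at $J$ levels, the exact price in length is the positive root of $\varphi^{-1}+\cdots+\varphi^{-J}=1$.
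\end{abstract}

\noindent{\it Keywords:} Conformal inference; Lower bounds; Nested prediction sets; Non-crossing curves; Shortest intervals

\section{Introduction}

A prediction interval should cover the response with the stated probability and should be as short as possible. Conformal prediction secures the first property for every distribution \citep{vovk2005}, and conformalized quantile regression lets the length vary with the predictor \citep{romano2019}. Intervals are often reported at several levels, such as $90\%$ and $95\%$. A third property is then needed: their boundary curves should not cross.

Crossing has long been studied in quantile regression. \citet{bondell2010} prevent it by constraints, and \citet{chernozhukov2010} show that sorting the fitted curves never increases their estimation error. \citet{tang2022} bring non-crossing into conformal prediction. They fit two quantile curves by neural networks with a ReLU penalty, calibrate the resulting band, and compare its length with that of the equal-tailed oracle band. They also point to a trade-off between crossing and accuracy. That trade-off cannot be seen in their benchmark, because true quantile curves are already ordered. The equal-tailed band can, however, be much longer than necessary. We ask how far its length can be improved while validity and non-crossing are kept.

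Near-shortest conformal bands at a single level have been studied by \citet{yang2025}, \citet{kiyani2024} and \citet{lebars2025}. If arbitrary sets are allowed, the smallest ones are density level sets \citep{lei2014}, which are nested. Shortest intervals need not be nested. \citet{sesia2021} and \citet{gao2025} therefore start from an optimal set at one level and grow or shrink it, and their length guarantees concern that level. The preprint \citet{ordinal2026} uses cumulative unions for the same purpose in ordinal prediction, and \citet{ochoa2026} enforce nestedness in online prediction. Doubling arguments from incremental optimization \citep{chrobak2008,lin2010} do give a guarantee at all levels. Intersecting shortest bands along a geometric grid of levels multiplies miscoverage by at most $4$, or by $e$ with a random grid. We know of no earlier sharp result for intervals.

Our contributions are as follows.
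\begin{itemize}
\item We prove a lower bound for all valid non-crossing procedures at all sample sizes. If miscoverage may be inflated only by a factor below $4/3$, the loss in length is unbounded. The bound holds in a smooth scale model that satisfies the conditions of \citet{tang2022}, and it already applies to the pair of levels $90\%$ and $95\%$.
\item We construct a conformal procedure that attains the factor $4/3$ at all levels simultaneously, with no loss in mean length. It takes arbitrary fitted bands as input, uses linear programs of polynomial size, and has a distribution-free non-asymptotic guarantee. The worst-case ratio of mean lengths thus drops from infinity to one at $4/3$.
\item We find the exact price in length when conditional validity is required. It is the golden ratio for two levels and increases to $2$ with the number of levels.
\end{itemize}

\section{Non-crossing prediction bands}\label{sec2}

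Let $(X,Y)$ take values in $\mathcal X\times\R$, where $\mathcal X\subseteq\R^d$. A \emph{band} $C$ assigns to each $x$, measurably, a closed interval $C(x)$ of length $|C(x)|$. The interval may be empty, as happens when a lower curve exceeds an upper one. A \emph{randomized band} also depends on an auxiliary variable independent of $(X,Y)$. For $1\le q<\infty$, put
\[
a(C)=\P\{Y\notin C(X)\},\qquad \Lambda_q(C)=\{\E|C(X)|^q\}^{1/q}.
\]
Thus $\Lambda_1$ is the mean length, and $\Lambda_2$ is the length used in the theory of \citet{tang2022}. For a band fitted to data, both quantities are conditional on the data. A fitted band $\hat C_\alpha$ is \emph{valid} at rate $\alpha$ if $\E\,a(\hat C_\alpha)\le\alpha$. Our benchmark is
\[
L_q(\alpha)=\inf\{\Lambda_q(C):\ C\text{ is a nonrandomized band},\ a(C)\le\alpha\}.
\]

A family of bands $C_\alpha=[l_\alpha,u_\alpha]$ is \emph{non-crossing} if
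\begin{equation}\label{order}
l_{\alpha'}(x)\le l_\alpha(x)\le u_\alpha(x)\le u_{\alpha'}(x)\qquad\text{for all $x$ and all }\alpha'<\alpha .
\end{equation}
For a randomized family we require (\ref{order}) for every value of the auxiliary variable. With one level, (\ref{order}) costs nothing, since an empty interval can be replaced by a point. The question therefore begins with two levels.

The following picture, made rigorous in Theorem \ref{thm1}, explains the constant. On a set of predictors of probability $p$, let $Y$ have a narrow spike of mass $1/3$ and a distant, wider bump of mass $2/3$. Elsewhere let $Y$ be almost constant. A very short band covers the spike and has miscoverage $2p/3$. A longer one covers the bump and has miscoverage $p/3$. A non-crossing pair of comparable lengths must choose one location for both bands. The spike gives miscoverages $(2p/3,2p/3)$, and the bump gives $(p,p/3)$. Choosing the spike one time in three gives $(8p/9,4p/9)$, which is $4/3$ times the benchmark at both levels. We will show that no distribution and no number of levels is worse.

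\begin{remark}
The equal-tailed band can be far from $L_q(3\alpha/4)$. Let $Y$ be independent of $X$ with law $(1-2\alpha/3)N(0,1)+(2\alpha/3)N(R,1)$. As $R\to\infty$, the equal-tailed interval at rate $\alpha$ has length $R+O(1)$, while $L_q(3\alpha/4)$ stays bounded.
\end{remark}

\begin{remark}\label{rem2}
Imposing (\ref{order}) inside a fixed model class can cost more than any constant factor. Fix $\theta\in(0,1]$ and rates with $0<\alpha_2<p:=\theta\alpha_1$ and $\alpha_1<1/2$. Let $X$ be uniform on $[0,\varepsilon]$ with probability $1-p$ and on $[1/2,1]$ otherwise, and let $Y=X\ind\{X\le\varepsilon\}$. The affine band $[x,x]$ has length zero and miscoverage $\theta\alpha_1$. The band $[0,\varepsilon]$ never misses. The first is the only nonrandomized affine band of length zero that is valid at rate $\alpha_1$. Any band that contains it and is valid at rate $\alpha_2$ has mean length at least $(p-\alpha_2)/2$, however small $\varepsilon$ is. For this reason our procedure leaves the class in which the inputs were fitted.
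\end{remark}

\section{Removing crossings for conformal prediction}\label{sec3}

Fix $q\ge1$, and put $\chi_1=1$ and $\chi_q=6$ for $q>1$. Let $C_1,\ldots,C_K$ be nonrandomized input bands with bounded, possibly empty, values. They may be fitted by any method on a sample $\I_0$, on which we condition. We use two further independent samples $\I_1$ and $\I_2$, each of size $n\ge2$.

Let $D$ be the set of $x$ at which some two nonempty input intervals are disjoint, and put
\[
c(x)=1+\tfrac13\ind\{x\in D\}.
\]
Let $Z(x)$ consist of $0$ and the endpoints of the nonempty inputs at $x$. Let $\J(x)$ be the set of nonempty closed intervals, including single points, with endpoints in $Z(x)$. We charge for length at the decreasing prices
\[
t_j=2n^q(1+1/n)^{1-j},\qquad j=1,\ldots,T,
\]
where $T$ is the first index with $t_T\le n^{-q-1}$. Thus $T=O(qn\log n)$.

A \emph{chain} at $x$ is a sequence $G=(G_1\subseteq\cdots\subseteq G_T)$ in $\J(x)$ with $t_j(|G_j|/\chi_q)^q\le4/3$ for all $j$. Its regret against input $k$ at price $t_j$ is
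\begin{align}
r_{jk}(G,x,y)={}&\ind\{y\notin G_j\}+t_j(|G_j|/\chi_q)^q\notag\\
&-c(x)\ind\{y\notin C_k(x)\}-\min\{t_j|C_k(x)|^q,\,4/3\}.\label{regret}
\end{align}
Note that $|r_{jk}|\le3$. The procedure rests on the following lemma, which involves no distribution for $Y$.

\begin{lemma}\label{lemgame}
For every $x$ and every probability vector $w=(w_{jk})_{j\le T,\,k\le K}$ there is a law $\Pi_w(\cdot\mid x)$ on the chains at $x$, measurable in $(w,x)$, such that
\begin{equation}\label{game}
\sum_{j,k}w_{jk}\,\E_{G\sim\Pi_w(\cdot\mid x)}\,r_{jk}(G,x,y)\le0\qquad\text{for all }y\in\R .
\end{equation}
Such a law is obtained from a system of linear inequalities of size polynomial in $T$ and $K$.
\end{lemma}

We learn the weights $w$ by exponential weighting. This is an instance of approachability \citep{blackwell1956}, in the form used by \citet{lee2022}. We then calibrate the position along the chain, as in nested conformal prediction \citep{gupta2022}. Unlike an additive correction of the endpoints, this step cannot create crossings.

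\medskip\noindent\textbf{Algorithm} Non-crossing conformal bands at all levels

\noindent\textbf{Input:} Bands $C_1,\ldots,C_K$ and samples $\I_1=\{(X_i,Y_i)\}_{i=1}^n$ and $\I_2$.

\noindent\textbf{Output:} Randomized bands $\hat C_\alpha$, $0<\alpha<1$.

\noindent\textbf{Steps:}
\begin{enumerate}
\item Put $\eta=\{2\log(TK)/(9n)\}^{1/2}$. For $i=1,\ldots,n$, define a probability vector $w^i$ and a vector $g^i$ by
\[
w^i_{jk}\propto\exp\Big(\eta\sum_{l<i}g^l_{jk}\Big),\qquad g^i_{jk}=\E_{G\sim\Pi_{w^i}(\cdot\mid X_i)}\,r_{jk}(G,X_i,Y_i).
\]
Let $\bar\Pi=n^{-1}\sum_{i=1}^n\Pi_{w^i}$. Extend every chain by $G_{T+1}=\R$.
\item For each $(x,y)$ in $\I_2$, draw $G\sim\bar\Pi(\cdot\mid x)$ and $U\sim{\rm Uniform}(0,1)$, all independently. Compute the score $S=\min\{j:y\in G_j\}-U$.
\item Let $Q_\alpha$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest score, or $T+1$ if this rank exceeds $n$.
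\item At a new point $x$, draw one fresh pair $(G,U)$ in the same way. For all $\alpha$, return $\hat C_\alpha(x)=G_{\max\{1,\lfloor Q_\alpha+U\rfloor\}}$.
\end{enumerate}

\section{Theoretical properties}\label{sec4}

We first state the lower bound. Let $F(\cdot\mid x)$ be the conditional distribution function of $Y$, and let $f_\tau(x)$ be its $\tau$-quantile. \citet{tang2022} work under the following conditions.
\begin{itemize}
\item[] (C1) The data are independent copies of $(X,Y)$.
\item[] (C2) $X$ has a Lebesgue density on $[0,1]^d$.
\item[] (C3) Each $f_\tau$, $0<\tau<1$, has a finite H\"older norm of order $\beta$.
\item[] (C4) There are $\gamma>0$ and $\kappa_\tau>0$ with $|F(f_\tau(x)+t\mid x)-F(f_\tau(x)\mid x)|\ge\kappa_\tau|t|$ for $|t|\le\gamma$, all $\tau\in(0,1)$ and almost all $x$.
\end{itemize}

\begin{theorem}[Lower bound]\label{thm1}
Let $d\ge1$, $\beta>0$, $0<\alpha_2<\alpha_1<1/2$, $\rho=\alpha_2/\alpha_1$ and
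\[
1-\rho+\rho^2<\theta\le1 .
\]
There is $c_0>0$, depending only on $\alpha_1,\alpha_2,\theta$, with the following property. For every $M<\infty$ there is a distribution satisfying (C2)--(C4), with constants that do not depend on $M$, under which every valid non-crossing pair $(\hat C_{\alpha_1},\hat C_{\alpha_2})$ satisfies
\[
\P\Big\{\Lambda_q(\hat C_{\alpha_i})>M\,L_q(\theta\alpha_i)\ \text{ for }i=1\text{ or }i=2\Big\}\ge c_0\qquad\text{for all }q\ge1 .
\]
The pair may be randomized, may use a sample of any size, and may depend on the distribution.
\end{theorem}

The threshold $1-\rho+\rho^2$ is always less than one. Hence there are no two rates below $1/2$ at which non-crossing bands can be guaranteed to come within a constant factor of the shortest bands. The threshold is smallest at $\rho=1/2$, where it equals $3/4$. No choice of architecture, penalty or calibration avoids the bound. The competing bands in the proof have constant width, and their boundaries are ReLU networks with at most two hidden units.

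The next theorem matches the lower bound and uses only (C1). Define
\[
a^+(C_k)=\P\{Y\notin C_k(X)\}+\tfrac13\P\{Y\notin C_k(X),\,X\in D\}\ \le\ \tfrac43\,a(C_k).
\]

\begin{theorem}[Validity and non-asymptotic accuracy]\label{thm2}
Under (C1), the bands $\hat C_\alpha$ of Section \ref{sec3} are non-crossing and valid at every rate $\alpha\in(0,1)$. For $\delta\in(0,1)$, put
\[
\epsilon_n=12\sqrt{\log(4TK/\delta)/n}.
\]
With probability at least $1-\delta$, simultaneously for all $\alpha$ and all $k$ with $\Lambda_q(C_k)\le n$,
\[
a^+(C_k)\le\alpha-\epsilon_n\quad\Longrightarrow\quad\Lambda_q(\hat C_\alpha)\le\chi_q\max\{\Lambda_q(C_k),\,1/n\}.
\]
In particular, the conclusion holds whenever $a(C_k)\le\frac34(\alpha-\epsilon_n)$.
\end{theorem}

Fix $\theta<3/4$ and finitely many rates $\alpha$, and take nearly shortest bands at the rates $\theta\alpha$ as inputs. For large $n$, Theorem \ref{thm2} gives valid non-crossing bands whose lengths exceed $\chi_qL_q(\theta\alpha)$ by arbitrarily little, with probability arbitrarily close to one. Together with Theorem \ref{thm1}, this shows that $3/4$ is the exact threshold for a bounded length ratio, for every $q$. For mean length the ratio below the threshold is one.

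\begin{remark}
If the nonempty inputs at each $x$ have a common point, such as a fitted median, then $D$ is empty and $a^+=a$. Crossings are then removed with no asymptotic loss in coverage or mean length, however often the curves cross. The whole price is due to intervals that are disjoint.
\end{remark}

We now apply Theorem \ref{thm2} to a class $\F$ of functions bounded by $\B$, with pseudo-dimension $V$ and the usual measurability properties. The ReLU networks of size $\mathcal S$ and depth $\mathcal D$ used by \citet{tang2022} have $V=O(\mathcal S\mathcal D\log\mathcal S)$ \citep{bartlett2019}. Let $L_\F(\alpha)$ be the infimum of $\Lambda_1(C)$ over bands $C=[f_1,f_2]$ with $f_1,f_2\in\F$ and $a(C)\le\alpha$, where $\inf\emptyset=\infty$. Let $\I_0$ have size $n$. For each $k=0,\ldots,n$, take as an input a band of this form that misses at most $k$ points of $\I_0$ and minimizes the empirical mean length among such bands, to within $\B/n$. If there is none, use the empty band.

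\begin{corollary}\label{cor1}
Assume (C1), $q=1$ and $1\le\B\le n/2$. Put $e_n=c_1\sqrt{\{V+\log(n/\delta)\}/n}$, where $c_1$ is a sufficiently large universal constant. With probability at least $1-\delta$,
\[
\Lambda_1(\hat C_\alpha)\le L_\F(3\alpha/4-e_n)+\B e_n\qquad\text{for all }\alpha\in(0,1).
\]
\end{corollary}

Finally, the equal-tailed oracle is valid conditionally on $X=x$, and one may wish to keep this property. The problem then concerns one conditional law $\mu$ at a time. Let $\ell_\mu(\alpha)$ be the length of a shortest closed interval of $\mu$-mass at least $1-\alpha$. Let $\varphi_J$ be the positive root of $\sum_{l=1}^J\varphi^{-l}=1$. Thus $\varphi_2\approx1.618$, $\varphi_3\approx1.839$ and $\varphi_J\uparrow2$.

\begin{theorem}[Conditional validity]\label{thm3}
Let $J\ge2$ and $1/2>\alpha_1>\cdots>\alpha_J>0$. For every law $\mu$ on $\R$ there are nonrandom closed intervals $G_1\subseteq\cdots\subseteq G_J$ with
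\[
\mu(G_i)\ge1-\alpha_i,\qquad|G_i|\le\varphi_J\,\ell_\mu(\alpha_i),\qquad i=1,\ldots,J.
\]
If $\alpha_1<\alpha_{J-1}+\alpha_J$, which always holds for $J=2$, then no smaller constant suffices, even for finite mixtures of normal laws.
\end{theorem}

\section{Concluding remarks}

Ordering costs nothing when the targets are true quantile curves, but it has an unavoidable price when the targets are shortest intervals. Under marginal validity the price is a factor $4/3$ in miscoverage, and no bounded increase in length can replace any part of it. Under conditional validity it is a factor $\varphi_J$ in length. These results describe how far the equal-tailed benchmark of \citet{tang2022} can be improved. They do not concern the rate at which that benchmark is approached.

Some questions remain open. We have not optimized the length factor $6$ for $q>1$ or the remainder $\epsilon_n$. Our procedure is randomized, and we have not studied its numerical performance. We also do not know the price for unions of several intervals.

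\appendix
\section{Appendix: Proofs}

We begin with the rounding lemma that produces the constant $4/3$.

\begin{lemma}\label{lemround}
Let $\mu$ be a probability measure. Let $B_1,\ldots,B_N$ be measurable sets such that, for $i<j$, either $B_i\subseteq B_j$ or $B_i\cap B_j=\emptyset$. Then there are random sets $G_1\subseteq\cdots\subseteq G_N$ with $G_j\in\{\emptyset,B_1,\ldots,B_j\}$ and
\[
\E\{1-\mu(G_j)\}\le\tfrac43\{1-\mu(B_j)\},\qquad j=1,\ldots,N.
\]
\end{lemma}

\begin{proof}
Put $m_j=\mu(B_j)$ and $h(m)=(4m-1)/3$. We need $\E\mu(G_j)\ge h(m_j)$. If $m_j\le1/4$, or if $m_j\le m_i$ for some $i<j$, we may take $G_j=G_{j-1}$, with $G_0=\emptyset$. After deleting these indices we may assume that $N\ge1$ and $1/4<m_1<\cdots<m_N$.

\emph{Construction.} For each $i$ define a sequence $H^i$ as follows. For $j<i$, let $H^i_j=\emptyset$. For $j\ge i$, let $H^i_j$ be the last of $B_i,\ldots,B_j$ that contains $B_i$. Any two sets containing $B_i$ intersect, so $H^i$ is increasing. Define successively
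\[
\pi_j=\frac1{m_j}\max\Big\{0,\ h(m_j)-\sum_{i<j}\pi_i\,\mu(H^i_j)\Big\}.
\]
Then
\begin{equation}\label{tight}
\sum_{i\le j}\pi_i\,\mu(H^i_j)\ge h(m_j),\qquad\text{with equality if }\pi_j>0 .
\end{equation}
It suffices to show that $\sum_i\pi_i\le1$. We can then take $G=H^i$ with probability $\pi_i$, and the sequence of empty sets otherwise.

\emph{Weight inside a small set.} Let $\sigma_j=\sum_{i\le j:\,B_i\subseteq B_j}\pi_i$. We show by induction on $j$ that
\begin{equation}\label{small}
\sigma_j\le h(m_j)/m_j\qquad\text{whenever }m_j\le1/2 .
\end{equation}
If $\pi_j>0$, this follows from the equality in (\ref{tight}), whose left side is at least $\sigma_jm_j$. Suppose that $\pi_j=0$. If no earlier set lies in $B_j$, then $\sigma_j=0$. Otherwise, the earlier sets inside $B_j$ intersect pairwise, since each has mass above $1/4$ and $m_j\le1/2$. They are therefore all contained in the last of them, say $B_l$. Since $h(m)/m$ is increasing, $\sigma_j=\sigma_l\le h(m_l)/m_l\le h(m_j)/m_j$. This proves (\ref{small}).

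\emph{Total weight.} Let $j$ be the last index with $\pi_j>0$, and put $m=m_j$. The maximal members of $\{B_1,\ldots,B_j\}$ under inclusion are pairwise disjoint, and $B_j$ is one of them. Let $\mathcal M$ index the others. All masses exceed $1/4$, so $|\mathcal M|\le2$. For $l\in\mathcal M$ we have $m_l<m$ and $m_l+m\le1$, so $m_l<1/2$. For $i\le j$, the set $H^i_j$ is the maximal member containing $B_i$. Hence (\ref{tight}) and (\ref{small}) give
\[
m\sum_i\pi_i=h(m)+\sum_{l\in\mathcal M}\sigma_l(m-m_l)\le h(m)+\frac13\sum_{l\in\mathcal M}\frac{(4m_l-1)(m-m_l)}{m_l}.
\]
Because $m-h(m)=(1-m)/3$, it remains to show that the last sum is at most $1-m$. This is clear if $\mathcal M$ is empty.

If $\mathcal M$ has one element, with mass $y$, then $m\le1-y$ and the sum is at most
\[
\frac{(4y-1)(1-2y)}y=y-\frac{(3y-1)^2}y\le y\le1-m .
\]
If $\mathcal M$ has two elements, then $m<1/2$. A term with mass $y$ is then at most
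\[
\frac{(4y-1)(1/2-y)}y=3-4y-\frac1{2y}\le3-2\sqrt2<\frac14,
\]
so the sum is less than $1/2<1-m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemgame}]
Fix $x$ and write $c=c(x)$. We first show that, for every law $\mu$ on $\R$, there is a random chain with
\begin{equation}\label{known}
\int\E\,r_{jk}(G,x,y)\,\mu(dy)\le0\qquad\text{for all }j,k .
\end{equation}

\emph{Step 1: the best interval at each price.} If $x\in D$, let $\J_0=\J(x)$. If $x\notin D$, the nonempty inputs intersect pairwise, so their largest left endpoint $z$ belongs to all of them. Take $z=0$ if all inputs are empty. In this case let $\J_0$ consist of the members of $\J(x)$ containing $z$. In both cases $\J_0$ contains all nonempty inputs and at least one single point. It also contains the union and the intersection of any two of its members that meet.

Let $A_j$ minimize $c\{1-\mu(A)\}+t_j|A|^q$ over $A\in\J_0$, and let $v_j$ be the minimum. For $q=1$ these are excess-mass intervals in the sense of \citet{muller1991}. Comparison with a single point gives $v_j\le c\le4/3$. Moreover,
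\begin{equation}\label{compare}
v_j\le c\{1-\mu(C_k(x))\}+\min\{t_j|C_k(x)|^q,\,4/3\}.
\end{equation}
Indeed, the right side is at least $c$ if $C_k(x)$ is empty or the minimum equals $4/3$. Otherwise it is the objective at $C_k(x)\in\J_0$.

For $i<j$, adding the optimality inequalities of $A_i$ and $A_j$ gives $(t_i-t_j)(|A_j|^q-|A_i|^q)\ge0$. Thus $|A_i|\le|A_j|$, and the optimality of $A_j$ then gives $\mu(A_i)\le\mu(A_j)$.

\emph{Step 2: nested or disjoint intervals.} If $x\notin D$, put $j_0=1$. If $x\in D$, let $j_0$ be the first index with $\mu(A_{j_0})>1/4$, or $T+1$ if there is none. For $j_0\le j\le T$, let $B_j\in\J(x)$ be the connected component of $A_{j_0}\cup\cdots\cup A_j$ that contains $A_j$. These unions increase with $j$, so the $B_j$ satisfy the hypothesis of Lemma \ref{lemround}. If $x\notin D$, they all contain $z$ and are nested. We claim that
\begin{equation}\label{len}
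|B_j|\le\chi_q|A_j| .
\end{equation}

Let $q=1$, and suppose that $i<j$ and that $A_i$ meets $A_j$. Comparing $A_i$ with $A_i\cap A_j$, and $A_j$ with $A_i\cup A_j$, gives
\[
t_i|A_i\setminus A_j|\le c\,\mu(A_i\setminus A_j)\le t_j|A_i\setminus A_j| .
\]
Since $t_i>t_j$, the set $A_i\setminus A_j$ has length zero. The intervals are closed and intersect, so $A_i\subseteq A_j$. Hence $B_j=A_j$.

Let $q>1$. If $x\notin D$, then $B_j$ lies within distance $|A_j|$ of $z$. If $x\in D$, each of $A_{j_0},\ldots,A_j$ has mass above $1/4$ and so contains one of the three quartiles of $\mu$. Their union lies within distance $|A_j|$ of these three points and has length at most $6|A_j|$. This proves (\ref{len}).

\emph{Step 3: the chain.} If $x\notin D$, put $G_j=B_j$. If $x\in D$, put $G_j=\emptyset$ for $j<j_0$ and apply Lemma \ref{lemround} for $j\ge j_0$. In both cases, for all $j$,
\[
\E\{1-\mu(G_j)\}\le c\{1-\mu(A_j)\},\qquad|G_j|\le\chi_q|A_j| .
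\]
Replace the empty members by the left endpoint of the first nonempty member, or by $\{0\}$ if there is none. This preserves both inequalities. The result is a chain, since $t_j|A_j|^q\le v_j\le4/3$. Now (\ref{known}) follows from (\ref{compare}).

\emph{Step 4: removing $\mu$.} There are finitely many chains at $x$. The regrets depend on $y$ only through its position relative to $Z(x)$, which takes at most $4K+3$ values. Consider the finite game between $G$ and $y$ with payoff $\sum_{j,k}w_{jk}r_{jk}(G,x,y)$. By (\ref{known}), every mixed strategy for $y$ has a reply with payoff at most zero. Von Neumann's minimax theorem gives a law satisfying (\ref{game}).

The left side of (\ref{game}) is linear in the marginal laws of the $G_j$. Chains are paths through a graph with $T$ layers of $O(K^2)$ intervals, with edges given by inclusion. The attainable marginals are exactly those of unit flows through this graph, and a flow defines a Markov law on chains. Thus (\ref{game}) is a linear feasibility problem in $O(TK^4)$ variables. Its coefficients are measurable in $(w,x)$, and so is its solution of least Euclidean norm.
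\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put
\[
m_1=\frac\rho{1+\rho},\qquad m_2=\frac1{1+\rho},\qquad b=(1-\rho)\alpha_1+\rho\alpha_2=(1-\rho+\rho^2)\alpha_1 .
\]
Choose $p$ with $b<pm_2<\theta\alpha_1$. Then $p<\alpha_1+\alpha_2<1$ and $pm_1<\theta\alpha_2$. Choose $\omega\in(0,1-p)$ so small that
\[
pm_2+3\omega\le\theta\alpha_1,\qquad pm_1+3\omega\le\theta\alpha_2,\qquad c_0:=\tfrac12\{(1-\omega)pm_2-b\}>0 .
\]

\emph{The distribution.} Let $\psi:[0,1]\to[0,1]$ be infinitely differentiable, equal to $1$ on $[0,p]$ and to $0$ on $[p+\omega,1]$. Write $x^{(1)}$ for the first coordinate of $x$. For $\varepsilon\in(0,1)$, put $s(x)=\varepsilon^2+(1-\varepsilon^2)\psi(x^{(1)})$. Let $X$ be uniform on $[0,1]^d$ and let $Y=s(X)W$, where
\[
W=\begin{cases}\varepsilon^2\zeta&\text{with probability }(1-\omega)m_1\quad\text{(spike)},\\
1+\varepsilon\zeta&\text{with probability }(1-\omega)m_2\quad\text{(bump)},\\
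\zeta&\text{with probability }\omega\quad\text{(background)}.\end{cases}
\]
Here $\zeta$ is standard normal, with density $\phi$ and distribution function $\Phi$. The variables $X$ and $\zeta$ and the choice of component are independent.

The $\tau$-quantile $W_\tau$ of $W$ lies between the smallest and largest component quantiles, so $|W_\tau|\le1+|\Phi^{-1}(\tau)|$. Since $f_\tau=W_\tau s$, (C3) holds uniformly in $\varepsilon$. The density of $W$ is at least $\omega\phi$, and $s\le1$. Hence (C4) holds with $\gamma=1$ and $\kappa_\tau=\omega\phi(2+|\Phi^{-1}(\tau)|)$.

\emph{Two short bands.} Choose $z$ with $\P(|\zeta|>z)=\omega$. Let $\psi_0$ equal $\psi$ outside $(p,p+\omega)$ and interpolate linearly inside. Define
\[
C_1^\circ(x)=\{y:|y|\le(1+z)\varepsilon^2\},\qquad C_2^\circ(x)=\{y:|y-\psi_0(x^{(1)})|\le(1+z)\varepsilon\}.
\]
Discard the background component and the events $\{|\zeta|>z\}$ and $\{p<X^{(1)}<p+\omega\}$, of total probability at most $3\omega$. On the remaining event, both bands cover $Y$ if $X^{(1)}\ge p+\omega$. If $X^{(1)}\le p$, the first covers the spike and the second covers the bump. Therefore $a(C_i^\circ)\le\theta\alpha_i$ for $i=1,2$, and
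\begin{equation}\label{short}
L_q(\theta\alpha_1)\le2(1+z)\varepsilon^2,\qquad L_q(\theta\alpha_2)\le2(1+z)\varepsilon .
\end{equation}

\emph{An inequality for nested bands.} Let $C'\subseteq C''$ be any randomized bands. Let $\P'$ be probability conditional on $X^{(1)}\le p$ and on the component being the spike or the bump. Under $\P'$, the response $Y=W$ is independent of the two intervals. Put
\[
u=\P'\{C''(X)\cap(-\infty,1/3]\ne\emptyset\},\qquad\xi=\P\{|\zeta|>1/(3\varepsilon)\}.
\]
The spike lies in $(-\infty,1/3]$ and the bump lies in $[2/3,\infty)$, each with probability at least $1-\xi$. The bump has density at most $1/\varepsilon$. An interval that meets both half-lines has length at least $1/3$. These facts, the inclusion $C'\subseteq C''$ and Markov's inequality give
\begin{align*}
\P'\{Y\in C'(X)\}&\le m_1(u+\xi)+m_2\Lambda_1(C')/(p\varepsilon),\\
\P'\{Y\in C''(X)\}&\le m_1(u+\xi)+m_2\{1-u+3\Lambda_1(C'')/p+\xi\}.
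\end{align*}
Average these bounds with weights $1-\rho$ and $\rho$. Since $\rho m_2=m_1$, the terms in $u$ cancel. The average is at most $m_1+\xi+\{\Lambda_1(C')/\varepsilon+3\Lambda_1(C'')\}/p$. The conditioning event has probability $(1-\omega)p$, and $(1-\omega)pm_2=b+2c_0$. Thus
\begin{equation}\label{key}
(1-\rho)\,a(C')+\rho\,a(C'')\ge b+2c_0-\xi-\Lambda_1(C')/\varepsilon-3\Lambda_1(C'').
\end{equation}

\emph{Conclusion.} Choose $\varepsilon$ so small that $\xi+8M(1+z)\varepsilon\le c_0$. Let $E$ be the event that $\Lambda_q(\hat C_{\alpha_i})\le ML_q(\theta\alpha_i)$ for both $i$. Apply (\ref{key}) conditionally on the data, and use (\ref{short}) and $\Lambda_1\le\Lambda_q$. On $E$ we obtain
\[
(1-\rho)\,a(\hat C_{\alpha_1})+\rho\,a(\hat C_{\alpha_2})\ge b+c_0 .
\]
By validity, the left side has expectation at most $b$. Hence $\P(E^c)\ge c_0/(b+c_0)\ge c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
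Members of a chain are nonempty and nested, and $Q_\alpha$ is nonincreasing in $\alpha$. This gives (\ref{order}). Given $\I_1$, the calibration scores and the score $S$ of a new observation are independent and identically distributed. Hence $\P(S\le Q_\alpha)\ge1-\alpha$. The event $S\le Q_\alpha$ implies $Y\in\hat C_\alpha(X)$, which proves validity.

\emph{Step 1: regret of the learned chain.} By (\ref{game}), $\sum_{j,k}w^i_{jk}g^i_{jk}\le0$. Since $|g^i_{jk}|\le3$, Hoeffding's lemma gives $\sum_{j,k}w^i_{jk}\exp(\eta g^i_{jk})\le\exp(9\eta^2/2)$. Multiplying over $i$ gives $\sum_{j,k}\exp(\eta\sum_ig^i_{jk})\le TK\exp(9n\eta^2/2)$, so
\[
\max_{j,k}\frac1n\sum_{i=1}^ng^i_{jk}\le\sqrt{18\log(TK)/n}.
\]
The vector $w^i$ depends only on the first $i-1$ observations. The conditional mean of $g^i_{jk}$ given those observations is therefore the population regret of $\Pi_{w^i}$. Put $\lambda=\log(4TK/\delta)$, which exceeds $2$, and $\epsilon'=2\sqrt{18\lambda/n}$. By the Azuma--Hoeffding inequality for increments of range $6$ and a union bound, with probability at least $1-\delta/2$ all population regrets of $\bar\Pi$ are at most $\epsilon'$.

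For $G\sim\bar\Pi(\cdot\mid X)$, and conditionally on $\I_1$, write
\[
\bar a(j)=\P(Y\notin G_j),\qquad\bar v(j)=\E(|G_j|/\chi_q)^q .
\]
By (\ref{regret}), on the event above,
\begin{equation}\label{lagr}
\bar a(j)+t_j\bar v(j)\le a^+(C_k)+t_j\Lambda_q(C_k)^q+\epsilon'\qquad\text{for all }j,k .
\end{equation}

\emph{Step 2: interpolation.} Extend $\bar a$ and $\bar v$ to $[1,T]$ by linear interpolation. Then $\bar a(s)=\P(S>s\mid\I_1)$, and $\chi_q^q\bar v(s)$ is the $q$-th moment of the length of $G_{\lfloor s+U\rfloor}$. The definition of a chain gives $t_{j+1}\bar v(j+1)\le4/3$, so $t_j\bar v(j+1)\le t_{j+1}\bar v(j+1)+4/(3n)$. Using (\ref{lagr}) at $j$ and $j+1$, we get
\begin{equation}\label{interp}
\bar a(s)+t_j\bar v(s)\le a^+(C_k)+t_j\Lambda_q(C_k)^q+\epsilon'+\frac4{3n},\qquad s\in[j,j+1],\ j<T .
\end{equation}

\emph{Step 3: calibration.} Put $\bar a(s)=\P(S>s\mid\I_1)$ for all real $s$. The score has a continuous distribution. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990}, with probability at least $1-\delta/2$ its empirical distribution function is uniformly within $\sqrt{\lambda/(2n)}$ of the true one. Assume that this event and the event of Step 1 both occur.

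Let $\alpha$ and $k$ satisfy $a^+(C_k)\le\alpha-\epsilon_n$ and $\Lambda_q(C_k)\le n$. Then $\alpha\ge1/n$, so $Q_\alpha$ is one of the scores. The empirical distribution function at $Q_\alpha$ is at most $1-\alpha+2/n$. Hence
\begin{equation}\label{calib}
\bar a(Q_\alpha)\ge\alpha-\frac2n-\sqrt{\frac\lambda{2n}}>a^+(C_k)+\epsilon'+\frac4{3n},
\end{equation}
where we used $2\sqrt{18}+1/\sqrt2+10/(3\sqrt2)<12$.

By (\ref{lagr}) and $t_T\le n^{-q-1}$, we have $\bar a(T)\le a^+(C_k)+1/n+\epsilon'$. Thus (\ref{calib}) forces $Q_\alpha<T$. If $Q_\alpha\ge1$, then (\ref{interp}) and (\ref{calib}) give $\bar v(Q_\alpha)\le\Lambda_q(C_k)^q$, that is, $\Lambda_q(\hat C_\alpha)\le\chi_q\Lambda_q(C_k)$. If $Q_\alpha<1$, then $\hat C_\alpha=G_1$, whose length is at most $\chi_q/n$ because $t_1=2n^q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
The sets $\{(x,y):f_1(x)\le y\le f_2(x)\}$ form a class of VC dimension $O(V)$. The functions $(f_2-f_1)_+/\B$ have $L^2$ entropy $O(V\log(1/t))$ at radius $t\le1/2$, uniformly over probability measures. We apply the uniform entropy bound \citep[Theorems 2.6.7 and 2.14.1]{vdvw1996} and the bounded differences inequality. With probability at least $1-\delta/2$, the empirical versions on $\I_0$ of $a(C)$ and $\Lambda_1(C)/\B$ are then within
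\[
e'=c'\sqrt{\{V+\log(2/\delta)\}/n}
\]
of their true values, for all bands $C$ from $\F$. Here $c'$ is universal.

Let $C$ be such a band, and let $k$ be its number of misses on $\I_0$. The corresponding input satisfies
\[
a(C_k)\le a(C)+2e',\qquad\Lambda_1(C_k)\le\Lambda_1(C)+\B(2e'+1/n),\qquad\Lambda_1(C_k)\le2\B\le n .
\]
Apply Theorem \ref{thm2} with $K=n+1$ and with $\delta/2$ in place of $\delta$. For large $c_1$ we have $e_n\ge2e'+\epsilon_n+2/n$. Taking the infimum over all $C$ with $a(C)\le3\alpha/4-e_n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Write $\varphi=\varphi_J$.

\emph{Upper bound.} Let $A_i$ be a shortest closed interval of mass at least $1-\alpha_i$. Put $\ell_i=|A_i|$ and $\ell_0=0$. The $\ell_i$ are nondecreasing, and all the $A_i$ contain a fixed median of $\mu$.

For each $j\in\{1,\ldots,J\}$ there is $i\in\{0,\ldots,j-1\}$ with $\ell_j+\ell_i\le\varphi\ell_{i+1}$. Otherwise $\ell_{i+1}<(\ell_j+\ell_i)/\varphi$ for all such $i$, and iteration gives the contradiction $\ell_j<\ell_j\sum_{l=1}^j\varphi^{-l}\le\ell_j$. Starting from $j=J$ and working downwards, we obtain $0=j_0<j_1<\cdots<j_r=J$ with
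\[
\ell_{j_s}+\ell_{j_{s-1}}\le\varphi\,\ell_{j_{s-1}+1},\qquad s=1,\ldots,r .
\]
For $j_{s-1}<i\le j_s$, put $G_i=A_{j_1}\cup\cdots\cup A_{j_s}$. These are nested intervals with $\mu(G_i)\ge1-\alpha_i$. A finite union of intervals with a common point is the union of at most two of them. Hence $|G_i|\le\ell_{j_s}+\ell_{j_{s-1}}\le\varphi\ell_i$.

\emph{Lower bound.} Put $b_i=\sum_{l=1}^i\varphi^{-l}$. Then $b_0=0$, $b_J=1$ and $1+b_i=\varphi b_{i+1}$. Define
\[
p_1=\alpha_{J-1}+\alpha_J-\alpha_1-\omega,\qquad p_i=\alpha_{i-1}-\alpha_i\quad(2\le i\le J),
\]
where $\omega>0$ is so small that $\alpha_1+\omega<1/2$ and all $p_i>2\omega$. Let $\mu_0$ have mass $p_i$ at $-b_i$ for $1\le i<J$, mass $\alpha_{J-1}-\omega$ at $1$, and its remaining mass at $0$. For $1\le i<J$, the interval $[-b_i,0]$ misses mass $\alpha_i-\omega$. The interval $[0,1]$ misses mass $\alpha_J-\omega$.

Let $G_1\subseteq\cdots\subseteq G_J$ be intervals with $\mu_0(G_i)\ge1-\alpha_i-\omega$. Each contains $0$, because each open half-line has mass below $1/2$. The interval $G_J$ contains $1$, because $p_J>2\omega$. If $1\le i<J$ and $1\notin G_i$, then $-b_i\in G_i$, because otherwise $G_i$ would miss mass at least $\alpha_i-\omega+p_i$. Let $j$ be the first index with $1\in G_j$. Then $G_j\supseteq[-b_{j-1},1]$, so $|G_j|\ge\varphi b_j$.

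Finally, fix $t>0$. Let $\mu$ be the convolution of $\mu_0$ with a centered normal law that has mass at most $\omega$ outside $[-t,t]$. Then $\ell_\mu(\alpha_i)\le b_i+2t$ for all $i$. Given nested intervals with $\mu(G_i)\ge1-\alpha_i$, enlarge each by $t$ on both sides. The enlarged intervals have $\mu_0$-mass at least $1-\alpha_i-\omega$. By the previous paragraph, for some $j$,
\[
\frac{|G_j|}{\ell_\mu(\alpha_j)}\ge\frac{\varphi b_j-2t}{b_j+2t}.
\]
The right side tends to $\varphi$ as $t\downarrow0$, uniformly in $j$.
\end{proof}

\end{document}
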